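\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\def\calW{\mathcal W}
\def\calX{\mathcal X}
\def\calC{\mathcal C}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Z{\mathbb Z}
\def\N{\mathbb N}
\def\E{\mathbb E}
\def\Prob{\mathbb P}
\def\row{\mathrm{row}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Norms of minimal Hermitian completions]{Norms of minimal Hermitian completions: random patterns and unions of patterns}
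\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that the entries of an $n\times n$ Hermitian matrix are specified on the edges of a graph $G$. The spectral norm of a minimal completion is at least the largest Euclidean norm of the specified part of a row. Let $\kappa(G)$ be the largest ratio between these two quantities, over all data. For the random graph $G(n,p)$, at every density, we prove that with high probability $\kappa$ is comparable to the square root of the clique number. We also prove that if every subgraph of $G$ with at most $(\log n)^{100d}$ vertices has a vertex of degree at most $d$, then freeing each specified entry with probability $q>0$ leaves, with high probability, a pattern whose constant is bounded in terms of $d$ and $q$ only. It follows that for every $\epsilon>0$ and all large $n$ there are two patterns with $\kappa\leq C_\epsilon$ whose union has $\kappa\geq n^{1/2-\epsilon}$, close to the universal upper bound $\sqrt n$. It also follows that an infinite pattern with finite $\kappa$ need not be a $\sigma(p)$ set for any $p>2$.
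\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $G$ be a simple graph on $[n]=\{1,\dots,n\}$, and let $\calW_G$ be the real space of Hermitian matrices that vanish on the edges of $G$. If $A$ is Hermitian and supported on the edges, its completions are the matrices $A+W$ with $W\in\calW_G$, and a minimal completion has spectral norm
\[
\dist(A,\calW_G)=\min_{W\in\calW_G}\|A+W\|\ \geq\ \|A\|_{\row}:=\max_i\|Ae_i\|.
\]
We study the least constant $\kappa(G)$ such that $\dist(A,\calW_G)\leq\kappa(G)\|A\|_{\row}$ for every $A$. When this constant is small, the norm of a minimal completion can be read off the rows, whatever the data are.

Minimal matrices were characterized in \cite{alrv} when only the diagonal is free, and by Bottazzi and Varela \cite{BV} for arbitrary subspaces. The latter paper also gives the lower bound $\|A\|_F^2/\|A\|_1$ for the minimal norm, and shows that the complete bipartite graphs are the only connected graphs whose adjacency matrix is already minimal. These results decide whether a given completion is minimal, but they give no upper bound for its norm. Exact formulas are available for triangular patterns \cite{arveson,parrott}.

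Upper bounds for other patterns come from the theory of lacunary matrices. By duality and the noncommutative Khintchine inequality \cite{LPP}, $\kappa(G)$ is comparable to the unconditionality constant, in the trace class, of the matrix units indexed by the edges. It is bounded on the $\sigma(p)$ sets, $p>2$, of \cite{harcharras,HNO}, which gives patterns with about $n^{3/2}$ entries \cite{pisier}. The $\sigma(p)$ sets are the matrix counterpart of Rudin's $\Lambda(p)$ sets \cite{rudin}, and the patterns with bounded $\kappa$ are the counterpart of the $\Lambda(2)$ sets. This suggests three questions. How large is $\kappa$ for a typical pattern? Is boundedness of $\kappa$ preserved by unions, as the $\sigma(p)$ property is? Does it imply the $\sigma(p)$ property for some $p>2$?

We answer these questions. Our main results are the following.
\begin{itemize}
\item \emph{Random patterns} (Theorem \ref{thm:random}). For every $p\in[0,1]$, with probability $1-O(1/n)$ the random graph $G=G(n,p)$ satisfies
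\[
\tfrac12\sqrt{\omega(G)}\leq\kappa(G)\leq C\sqrt{\omega(G)},
\]
where $\omega$ is the clique number and $C$ is an absolute constant. Thus $\kappa$ has order $\sqrt{\log n}$ for almost every pattern. The data may depend on the pattern, and up to a constant the worst choice is the adjacency matrix of a largest clique.
\item \emph{Locally sparse patterns} (Theorem \ref{thm:sparse}). Suppose that every subgraph of $\Gamma$ with at most $(\log n)^{100d}$ vertices has a vertex of degree at most $d$. If each edge is kept independently with probability $p<1$, then with high probability the resulting pattern has $\kappa\leq C(d,p)$, however large $\kappa(\Gamma)$ is.
\item \emph{Unions of patterns} (Theorem \ref{thm:union} and Corollary \ref{cor:infinite}). For $0<\epsilon<\frac12$ and all large $n$ there are graphs on $[n]$ with
\[
\kappa(G_1),\ \kappa(G_2)\leq C_\epsilon,\qquad \kappa(G_1\cup G_2)\geq n^{1/2-\epsilon}.
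\]
The lower bound comes from the adjacency matrix of the union. As a consequence, there is an infinite pattern with finite $\kappa$ that is not a $\sigma(p)$ set for any $p>2$.
\item \emph{A criterion for arbitrary patterns} (Theorem \ref{thm:criterion}). If $\kappa_0(G)$ is the lower bound for $\kappa(G)$ given by the quotient $\|A\|_F^2/\|A\|_1$, then $\kappa\leq C\kappa_0\sqrt{\log(2\kappa_0)}$. So that quotient decides whether $\kappa$ is bounded on a family of patterns.
\end{itemize}

For bounded orthonormal systems of functions, random selection theorems are due to Bourgain \cite{bourgain} and, for a fixed proportion of the system, to Talagrand \cite{talagrand}, with a constant of order $\sqrt{\log n\log\log n}$. The closest results to Theorem \ref{thm:random} that we know of are the max-norm estimates of Foygel and Srebro \cite{FS}, which involve the third power of the logarithm where we obtain the first, and the lower bound for the minrank of random graphs \cite{ABGMM}. We make no claim about sets of integers. The known transference from such sets to patterns \cite{harcharras,NR} requires estimates with operator coefficients, so scalar results on $\Lambda(2)$ sets do not yield ours through it.

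Several tools are borrowed. The strong concavity of $\log\det$ with respect to single entries was used by Christiano \cite{christiano} in online learning. Approximating at all scales before taking a union bound is the method of \cite{bourgain,HR}, and a greedy version appears in \cite{BIK}. We use Maurey's method of random sparsification, symmetrization by a second sample, and an iteration of approximate completions as in \cite{HM}. The graphs in Proposition \ref{prop:host} are those of Alon and Szegedy \cite{AS}. Balla \cite{balla} showed that a construction of this kind avoids large complete bipartite subgraphs, and we need a stronger sparsity property.

Section \ref{sec:setting} introduces the two constants and compares them. In Section \ref{sec:correlation} we express the dual witnesses through correlation matrices and approximate them from few entries. Sections \ref{sec:random} and \ref{sec:sparse} treat random and locally sparse patterns, respectively. Section \ref{sec:examples} gives the applications to adjacency matrices, unions and lacunary matrices.

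\section{Hermitian completions and the row norm}\label{sec:setting}

We identify a graph on $[n]$ with its set of edges. We write $\|\cdot\|_1$ and $\|\cdot\|_F$ for the trace and Frobenius norms, and $\|V\|_{\ell^1}=\sum_{i,j}|V_{ij}|$. Logarithms are natural unless a base is indicated. Let $P_G$ be the map on $M_n(\C)$ that keeps the entries $(i,j)$ with $ij\in G$ and sets the others, including the diagonal, equal to zero. The annihilator of $\calW_G$ in the space $M_n^h(\C)$ of Hermitian matrices is $\calW_G^\circ=P_G(M_n^h(\C))$. The duality formula \cite[Proposition 2.4]{BV} reads
\begin{equation}\label{duality}
\dist(A,\calW_G)=\max\{\tr(AF):\ F\in\calW_G^\circ,\ \|F\|_1\leq1\}.
\end{equation}

\begin{definition}
If $G$ has at least one edge, let
\[
\kappa(G)=\max_{0\neq A\in\calW_G^\circ}\frac{\dist(A,\calW_G)}{\|A\|_\row},\qquad
\kappa_0(G)=\max_{0\neq A\in\calW_G^\circ}\frac{\|A\|_F^2}{\|A\|_1\|A\|_\row}.
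\]
If $G$ has no edges, both constants are defined to be $1$.
\end{definition}

A graph is \emph{$d$-degenerate} if each of its nonempty subgraphs has a vertex of degree at most $d$.

\begin{proposition}\label{prop:basic}
Let $G$ be a graph on $[n]$.
\begin{enumerate}
\item $\max\{1,\frac12\sqrt{\omega(G)}\}\leq\kappa_0(G)\leq\kappa(G)\leq\sqrt n$.
\item If $H\subseteq G$, then $\kappa(H)\leq\kappa(G)$.
\item If $G$ is $d$-degenerate and $A\in\calW_G^\circ$, then $\|A\|\leq2\sqrt d\,\|A\|_\row$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The adjacency matrix of a clique with $k\geq2$ vertices has $\|A\|_F^2=k(k-1)$, $\|A\|_1=2(k-1)$ and $\|A\|_\row=\sqrt{k-1}$, which gives the first inequality. The second follows by taking $F=A/\|A\|_1$ in \eqref{duality}, as in \cite[Corollary 2.5]{BV}. The third follows from $\|A\|\leq\|A\|_F$.

(2) We have $\calW_H^\circ\subseteq\calW_G^\circ$ and $\calW_G\subseteq\calW_H$.

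(3) Removing vertices of degree at most $d$ one at a time, we write $A=T+T^*$, where $T$ consists of entries of $A$ and has at most $d$ nonzero entries in each row. Then $\|Tx\|^2\leq d\sum_{i,j}|T_{ij}|^2|x_j|^2\leq d\|A\|_\row^2\|x\|^2$.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $A\in\calW_G^\circ$ with $\|A\|_\row\leq1$, and let $\tau>0$. There is $B\in M_n^h(\C)$ such that $\|B\|\leq\tau$ and $\|A-P_GB\|_F\leq\tau^{-1}\kappa_0(G)\|A\|_F$.
\end{lemma}

\begin{proof}
Let $B$ minimize $\|A-P_GB\|_F$ among the Hermitian matrices of norm at most $\tau$, and put $F=A-P_GB\in\calW_G^\circ$. The first order condition gives $\tr(FB)=\tau\|F\|_1$. Hence $B$ acts as $\tau$ on the positive eigenspaces of $F$ and as $-\tau$ on the negative ones, that is, $BF=\tau|F|$. Since $(P_GB)F$ and $BF$ have the same diagonal,
\[
(AF)_{ii}=\|Fe_i\|^2+\tau|F|_{ii}\qquad\text{for every }i.
\]
By the Cauchy--Schwarz inequality, $\|F\|_\row\leq1$ and $\tau\|F\|_1\leq\|A\|_F\|F\|_F$. Therefore $\|F\|_F^2\leq\kappa_0\|F\|_1\leq\tau^{-1}\kappa_0\|A\|_F\|F\|_F$.
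\end{proof}

\begin{theorem}\label{thm:criterion}
There is an absolute constant $C$ such that every graph $G$ satisfies
\[
\kappa_0(G)\leq\kappa(G)\leq C\kappa_0(G)\sqrt{\log(2\kappa_0(G))}.
\]
\end{theorem}

\begin{proof}
Put $\tau=16\kappa_0$ and $s=\lceil\log_2(256\tau^2)\rceil$. Fix $A\in\calW_G^\circ$ with $\|A\|_\row\leq1$. We claim that for every probability vector $\pi$ there is a Hermitian $B$ with
\begin{equation}\label{weighted}
\|B\|\leq2\tau\sqrt s,\qquad \sum_i\pi_i\|(A-P_GB)e_i\|^2\leq\tfrac14 .
\end{equation}
The sum is convex in $B$ and linear in $\pi$. By the minimax theorem one $B$ then works for all $\pi$, so that $\|A-P_GB\|_\row\leq\frac12$. Adding to $B$ a minimal completion of $A-P_GB$ gives a completion of $A$. Thus $\kappa\leq2\tau\sqrt s+\kappa/2$, which proves the theorem.

To prove the claim we may assume, by compactness, that all $\pi_i>0$. For $l\geq0$ let $E_l$ be the diagonal projection onto the coordinates with $2^{-l-1}<\pi_i\leq2^{-l}$, and let $k_l$ be its rank. Then $\sum_l2^{-l}k_l\leq2$. Put
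\[
E_{\geq l}=\sum_{j\geq l}E_j,\qquad N_l=E_{\geq l}-\tfrac12E_l,\qquad A_l=E_lAN_l+N_lAE_l .
\]
The matrices $A_l$ partition the entries of $A$, and $\|A_l\|_F^2\leq2k_l$. Lemma \ref{lem:approx} gives $B_l$ with $\|B_l\|\leq\tau$ and $\|A_l-P_GB_l\|_F^2\leq k_l/128$. Define recursively
\[
M_l=E_lB_lN_l(I-Q_l),
\]
where $Q_l$ is the orthogonal projection onto the sum of the ranges of $E_{\geq l}M_j^*$ for $j\leq l-s$. Then $M_l=E_lM_lE_{\geq l}$, and $M_lM_j^*=0$ for $j\leq l-s$. For $M=\sum_lM_l$ we have $M^*M=\sum_lM_l^*M_l$, and the terms in one residue class modulo $s$ have orthogonal ranges. Hence $B=M+M^*$ has norm at most $2\tau\sqrt s$.

Let $\Delta_l=E_lAN_l-P_GM_l$ and $\Delta=\sum_l\Delta_l$, so that $A-P_GB=\Delta+\Delta^*$. Since $E_lAN_l=E_lA_lN_l$ and $Q_l$ has rank at most $\sum_{j\leq l-s}k_j$,
\[
\|\Delta_l\|_F^2\leq\frac{k_l}{64}+2\tau^2\sum_{j\leq l-s}k_j .
\]
Therefore the sum in \eqref{weighted} is at most
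\[
2\sum_{i,j}(\pi_i+\pi_j)|\Delta_{ij}|^2\leq4\sum_l2^{-l}\|\Delta_l\|_F^2\leq\tfrac18+32\tau^22^{-s}\leq\tfrac14 .\qedhere
\]
\end{proof}

\section{Witnesses and correlation matrices}\label{sec:correlation}

A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal. For $S\subseteq[n]$ let
\[
\calX_S=\left\{\tfrac12(R-R'):\ R,R'\text{ are correlation matrices indexed by }S\right\}.
\]
The entries of these matrices have modulus at most $1$. For a pair $e=\{i,j\}$ with $i<j$ we write $X_e=X_{ij}$.

Since $I\in\calW_G$, a witness in \eqref{duality} is half the difference of two density matrices with the same moment \cite[Theorem 5.2]{BV}. We first normalize their common diagonal.

\begin{lemma}\label{lem:witness}
Let $L\geq1$. Suppose that $\|X\|_F^2\leq L|S|$ for every $S\subseteq[n]$ and every $X\in\calX_S$ supported on the edges of $G$. Then $\kappa(G)\leq\sqrt{2L}$.
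\end{lemma}

\begin{proof}
Let $A,F\in\calW_G^\circ$ with $\|F\|_1=1$. The positive and negative parts of $F$ have the same diagonal, which we write as $\pi/2$ for a probability vector $\pi$. The rows of $F$ with $\pi_i=0$ vanish. For the other indices put $X_{ij}=F_{ij}/\sqrt{\pi_i\pi_j}$. For $u\geq0$, the restriction of $X$ to $S_u=\{i:\pi_i>u\}$ belongs to $\calX_{S_u}$. Hence
\[
\sum_{i,j}|X_{ij}|^2\min(\pi_i,\pi_j)=\int_0^\infty\sum_{i,j\in S_u}|X_{ij}|^2\,du\leq L\int_0^\infty|S_u|\,du=L .
\]
By the Cauchy--Schwarz inequality, $\tr(AF)^2\leq L\sum_{i,j}|A_{ij}|^2\max(\pi_i,\pi_j)\leq2L\|A\|_\row^2$. Now apply \eqref{duality}.
\end{proof}

Fix $S$ with $|S|=k\geq1$, a number $D\geq2$, and a set $E$ of at most $Dk$ pairs in $S$. A \emph{constraint} on $Y\in\calX_S$ is a condition
\[
|Y_e-z|\leq\tfrac1{2D},\qquad\text{where } e\in E,\quad z\in\tfrac1{2D}(\Z+\mathrm i\Z),\quad|z|\leq2 .
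\]
There are at most $81D^3k$ constraints. If a set $T$ of constraints is satisfiable, let $Y(T)=\frac12(R-R')$, where $(R,R')$ maximizes the strictly concave function
\[
\Psi(R,R')=\log\det(I+R)+\log\det(I+R')
\]
among the pairs of correlation matrices for which $\frac12(R-R')$ satisfies $T$.

\begin{proposition}\label{prop:compression}
For every $X\in\calX_S$ there are satisfiable sets of constraints $T_m$ with $|T_m|\leq m$, and numbers $\varepsilon_m\geq0$, such that
\[
\max_{e\in E}|X_e-Y(T_m)_e|\leq\varepsilon_m+\frac2D\quad(m\geq0),\qquad\sum_{m\geq0}\varepsilon_m^2\leq23k .
\]
\end{proposition}

\begin{proof}
By Hadamard's inequality, $0\leq\Psi\leq2k\log2$. Let $M=I+R$ with $R$ a correlation matrix, and let $H$ be Hermitian. Since $\|M^{1/2}e_i\|^2=2$ for all $i$, every pair $e$ satisfies
\[
-\frac{d^2}{du^2}\Big|_{u=0}\log\det(M+uH)=\|M^{-1/2}HM^{-1/2}\|_F^2\geq\tfrac14|H_e|^2 .
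\]
Let $T\subseteq T'$ be satisfiable, and put $\delta=|Y(T)_e-Y(T')_e|$. Parametrize by $[0,1]$ the segment from the maximizer for $T$ to the maximizer for $T'$. Along it, $\Psi$ has nonpositive initial derivative and second derivative at most $-\delta^2/2$. So the maximum of $\Psi$ drops by at least $\delta^2/4$ when $T$ is replaced by $T'$.

Start with $T_0=\emptyset$. If the error $\max_{e\in E}|X_e-Y(T_m)_e|$ is at most $2/D$, put $\varepsilon_m=0$ and $T_{m+1}=T_m$. Otherwise let $\varepsilon_m$ be this error, choose $e$ where it is attained, and obtain $T_{m+1}$ by adding a constraint at $e$ that $X$ satisfies. Then $|X_e-Y(T_{m+1})_e|\leq1/D\leq\varepsilon_m/2$, so the maximum of $\Psi$ drops by at least $\varepsilon_m^2/16$. Hence $\sum_m\varepsilon_m^2\leq32k\log2\leq23k$.
\end{proof}

\section{Random patterns}\label{sec:random}

For a graph $\Gamma$, let $\Gamma_p$ be the random subgraph that keeps each edge independently with probability $p$, and let $\Gamma[S]$ be the set of edges of $\Gamma$ inside $S$. Thus $G(n,p)=(K_n)_p$.

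\begin{proposition}\label{prop:sampling}
Let $\Gamma$ be a graph on $[n]$, $D\geq2$, $0<p<1$ and $b=\lceil20\log D/\log(1/p)\rceil$. With probability at least $1-2n^{-6}$, the inequality
\[
\sum_{e\in\Gamma[S]}|X_e|^2\leq201\,b\,|S|
\]
holds for all $S$ with $|S|\geq n/D$ and $|\Gamma[S]|\leq D|S|$, and all $X\in\calX_S$ that vanish on $\Gamma[S]\setminus\Gamma_p$.
\end{proposition}

\begin{proof}
Consider such a set $S$, with $|S|=k$ and $E=\Gamma[S]$, an integer $m\geq k$ with $bm\leq|E|$, and a satisfiable set $T$ of at most $m$ constraints. Take the $bm$ edges of $E$ on which $|Y(T)_e|$ is largest, breaking ties in a fixed way. They all belong to $\Gamma_p$ with probability $p^{bm}\leq D^{-20m}$. For given $k$ and $m$, the number of choices of $S$ and $T$ is at most
\[
(\mathrm eD)^k(81\mathrm eD^3)^m\leq D^{14m}.
\]
Put $k_0=\lceil n/D\rceil$, so that $D^{k_0}\geq Dk_0\geq n$. Outside an event of probability $\sum_{m\geq k\geq k_0}D^{-6m}\leq2n^{-6}$, each of these sets of edges contains an edge that is not in $\Gamma_p$.

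Now let $X$ be as in the statement, and apply Proposition \ref{prop:compression}. For $m$ as above, $X$ vanishes at one of the $bm$ edges associated with $T_m$. Hence $|Y(T_m)_e|\leq\varepsilon_m+2/D$ at that edge, and so at every edge of $E$ outside those $bm$. If $a_1\geq a_2\geq\cdots$ are the numbers $|X_e|$, $e\in E$, it follows that $a_l\leq2\varepsilon_m+4/D$ for $l>bm$. Using also $a_l\leq1$ for $l\leq bk$, we obtain
\[
\sum_la_l^2\leq bk+8b\sum_m\varepsilon_m^2+\frac{32|E|}{D^2}\leq185bk+16k .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:random}
There is an absolute constant $C$ such that, for all $n$ and all $p\in[0,1]$, the graph $G=G(n,p)$ has the following properties with probability at least $1-C/n$.
\begin{enumerate}
\item If $S\subseteq[n]$ and two correlation matrices $R,R'$ indexed by $S$ agree on the non-edges of $G$, then $\|R-R'\|_F^2\leq C\omega(G)|S|$.
\item $\frac12\sqrt{\omega(G)}\leq\kappa(G)\leq C\sqrt{\omega(G)}$.
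\end{enumerate}
If $0<p\leq1-2/n$, the two upper bounds also hold with $\omega(G)$ replaced by
\[
\ell=1+\frac{\log(n(1-p))}{\log(1/p)} .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:witness} and Proposition \ref{prop:basic}, it suffices to prove (1). We may assume that $n$ is large and $p>0$. Put $q=1-p$. If $nq<2$, then with probability $1-O(1/n)$ there are at most $2n$ non-edges. In that case $\omega(G)\geq n/5$ by Tur\'an's theorem, and (1) is trivial. So assume $nq\geq2$.

We first check that $\omega(G)\geq\ell/9$ with probability $1-O(1/n)$. Let $s=\lfloor(\ell-1)/4\rfloor$, and build a clique greedily by scanning the vertices. As long as it has fewer than $s$ vertices, the next vertex is accepted with probability at least $p^s$. Since $np^s\geq(nq)^{3/4}/q\geq\max(4s,n^{3/4})$, Chernoff's inequality gives $\omega(G)\geq\max(1,s)\geq\ell/9$ with the required probability. It remains to prove (1) with $\ell$ in place of $\omega(G)$.

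If $p\leq\frac12$, this is Proposition \ref{prop:sampling} with $\Gamma=K_n$ and $D=n$.

Suppose that $p>\frac12$, so that $q\leq\log(1/p)\leq2q$. Let $\Omega$ be the set of non-edges of $G$, and let $\Omega'$ be an independent copy of $\Omega$. Put $\Gamma=\Omega\cup\Omega'$, $D=10nq$ and $b_0=30\log D$. The probability that $|\Gamma[S]|>D|S|$ for some $S$ is at most
\[
\sum_{k=1}^n\Big(\frac{\mathrm en}k\Big)^k\Big(\frac{\mathrm ek}{10n}\Big)^{Dk}\leq\sum_{k=1}^n\Big(\frac k{4n}\Big)^k=O(1/n).
\]
Conditionally on $\Gamma$, the graph $G\cap\Gamma$ is distributed as $\Gamma_{p'}$ with $p'=p/(1+p)\leq\frac12$. By Proposition \ref{prop:sampling}, with probability $1-O(1/n)$,
\begin{equation}\label{ghost}
\sum_{e\in\Omega'[S]}|X_e|^2\leq201\,b_0|S|\quad\text{whenever }|S|\geq n/D\text{ and }X\in\calX_S\text{ is supported on }G .
\end{equation}
Call $G$ bad if $\sum_e|X_e|^2>500\,b_0|S|/q$ for some $S$ and some $X\in\calX_S$ supported on $G$. For each bad $G$ fix such $S$ and $X$. Since $|X_e|\leq1$, we have $|S|\geq1/q\geq n/D$. As a function of $\Omega'$, the sum in \eqref{ghost} has mean $\mu>500\,b_0|S|$ and variance at most $\mu$. By Chebyshev's inequality, \eqref{ghost} fails with conditional probability at least $\frac12$. Hence $G$ is bad with probability $O(1/n)$. Since $b_0/q\leq C\ell$, the proof is complete.
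\end{proof}

\section{Locally sparse patterns}\label{sec:sparse}

The logarithm in the preceding section is the cost of naming one entry of a matrix. When small subgraphs are sparse, we remove it by approximating a witness with the cube of a matrix, and recovering this cube from a sample that is smaller by a factor $\log n$.

\begin{definition}
Let $d\geq1$ be an integer. A graph on $[n]$ is \emph{locally $d$-sparse} if all its subgraphs with at most $(\log n)^{100d}$ vertices are $d$-degenerate.
\end{definition}

\begin{notation}
In the three lemmas below, $\Gamma$ is locally $d$-sparse, $t=d+1$, $\Lambda=\log n$, and $n$ is sufficiently large in terms of $d$. The letter $C$ denotes constants that depend only on $d$, and $N(b)$ is the set of neighbours of $b$ in $\Gamma$. Since $K_{t,t}$ is not $d$-degenerate, any $t$ vertices have fewer than $t$ common neighbours.
\end{notation}

The first lemma is a weighted form of the counting argument of \cite{KST}.

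\begin{lemma}\label{lem:KST}
Let $\theta>0$, and let $w_1,\dots,w_n\in[0,\theta/(2t)]$ have sum at most $M$. Then at most $t(2M/\theta)^t$ vertices $b$ satisfy $\sum_{a\in N(b)}w_a\geq\theta$.
\end{lemma}

\begin{proof}
For such a vertex $b$, the sum of $w_{a_1}\cdots w_{a_t}$ over the ordered $t$-tuples of distinct elements of $N(b)$ is at least $(\theta/2)^t$. Each tuple occurs for fewer than $t$ vertices $b$, and the sum over all tuples is at most $M^t$.
\end{proof}

\begin{lemma}\label{lem:cube}
Let $F\in\calW_\Gamma^\circ$ with $\|F\|_\row=1$, and put $\Theta=\tr|F|^{4/3}$. For every $\varepsilon>0$ there is $V=V_\varepsilon\in\calW_\Gamma^\circ$ such that:
\begin{enumerate}
\item $|(F-V^3)_{ij}|\leq\varepsilon$ for all $ij\in\Gamma$;
\item $\|V\|_\row\leq1$, $\|V^2\|_\row\leq1$, and $\sum_j|V_{ij}|\leq1/\varepsilon$ for all $i$;
\item $\tr V^4+\varepsilon\|V\|_{\ell^1}\leq\Theta$;
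\item the numbers $m_\varepsilon=\|V_\varepsilon\|_{\ell^1}/\varepsilon$ satisfy $\sum_{\varepsilon\in2^{\Z}}\varepsilon^2m_\varepsilon\leq2\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ maximize $\tr(FV)-\frac14\tr V^4-\varepsilon\|V\|_{\ell^1}$ on $\calW_\Gamma^\circ$, and let $\phi(\varepsilon)\geq0$ be the maximum. Varying the entries at one edge $ij$ gives (1), together with $(F-V^3)_{ij}V_{ji}=\varepsilon|V_{ij}|$. Summing over $j$,
\begin{equation}\label{rowidentity}
(V^4)_{ii}+\varepsilon\sum_j|V_{ij}|=(FV)_{ii}\leq\|Ve_i\| .
\end{equation}
Since $\|Ve_i\|^4\leq\|V^2e_i\|^2=(V^4)_{ii}$, this proves (2). Summing the equality in \eqref{rowidentity} over $i$ and using H\"older's inequality,
\[
\tr V^4+\varepsilon\|V\|_{\ell^1}=\tr(FV)\leq\Theta^{3/4}(\tr V^4)^{1/4}.
\]
This gives $\tr V^4\leq\Theta$, then (3), and also $\phi(\varepsilon)\leq\Theta$. Finally, $\phi(\varepsilon/2)\geq\phi(\varepsilon)+\frac\varepsilon2\|V_\varepsilon\|_{\ell^1}$, and (4) follows by telescoping.
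\end{proof}

A \emph{code} is a triple $(U_1,U_2,U_3)$ of $n\times n$ matrices with entries in $\Z+\mathrm i\Z$. Its \emph{length} is the sum of the absolute values of the real and imaginary parts of all their entries. There are at most $(12n^2)^\lambda$ codes of length $\lambda$.

We shall use Bernstein's inequality in Hilbert space \cite{pinelis}: if $\xi_j$ are independent centered random vectors with $\|\xi_j\|\leq M$ and $\sum_j\E\|\xi_j\|^2\leq v$, then
\[
\Prob\Big(\Big\|\sum_j\xi_j\Big\|\geq u\Big)\leq2\exp\Big(-\frac{u^2}{2v+2Mu/3}\Big)\qquad(u>0).
\]

\begin{lemma}\label{lem:code}
In the situation of Lemma \ref{lem:cube}, let $\varepsilon\leq\Lambda^{-7}$. There is a code of length at most $Cm_\varepsilon/\Lambda$ such that
\begin{equation}\label{codeapprox}
|F_{ij}-(\Lambda\varepsilon)^3(U_1U_2U_3)_{ij}|\leq2\varepsilon
\end{equation}
for all but at most $Cm_\varepsilon+\Lambda^{50d}\Theta$ ordered pairs $(i,j)$ with $ij\in\Gamma$.
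\end{lemma}

\begin{proof}
Write $V=V_\varepsilon$, $m=m_\varepsilon$ and $\tau=\Lambda\varepsilon$. Round the real and imaginary parts of all $n^2$ entries of $V$ to adjacent multiples of $\tau$, independently and without bias. Let $V_r=V+Z_r$, $r=1,2,3$, be three independent roundings, and put $U_r=V_r/\tau$. These matrices need not be Hermitian. Each $Z=Z_r$ has independent centered entries, is supported on $\Gamma$, and satisfies
\[
|Z_{ab}|\leq2\tau,\qquad\E|Z_{ab}|\leq3|V_{ab}|,\qquad\E|Z_{ab}|^2\leq2\tau|V_{ab}| .
\]
By Lemma \ref{lem:cube}, the variances add up to at most $2\Lambda$ in each row and in each column, and to at most $2\Lambda\Theta$ in total. By Markov's inequality, with probability at least $0.9$,
\begin{equation}\label{l1noise}
\|Z_1\|_{\ell^1}+\|Z_2\|_{\ell^1}+\|Z_3\|_{\ell^1}\leq90\,\varepsilon m ,
\end{equation}
and then the code has length at most $Cm/\Lambda$. For fixed vectors $x_{ab}$, $ab\in\Gamma$, Bernstein's inequality shows that with probability at least $1-n^{-3}$,
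\begin{equation}\label{bernstein}
\Big\|\sum Z_{ab}x_{ab}\Big\|\leq C\Lambda\Big(\tau\max\|x_{ab}\|+\Big(\sum\E|Z_{ab}|^2\|x_{ab}\|^2\Big)^{1/2}\Big).
\end{equation}
We use \eqref{bernstein} only $O(n^2)$ times, conditioning on the other roundings when necessary.

For a matrix $h$ write $h=h^\sharp+h^\flat$, where $h^\sharp$ consists of the entries of modulus greater than $\Lambda^{-3}$. Put $H=V_1V_2-V^2=Z_1V+V_1Z_2$. Then $V_1V_2V_3-V^3=\Delta^\sharp+\Delta^\flat$, where
\begin{align*}
\Delta^\sharp&=Z_1(V^2)^\sharp+V^\sharp Z_2V^\sharp+(V^2)^\sharp Z_3,\\
\Delta^\flat&=Z_1(V^2)^\flat+V^\flat Z_2V+V^\sharp Z_2V^\flat+(V^2)^\flat Z_3+Z_1Z_2V+HZ_3 .
\end{align*}
By Lemma \ref{lem:cube}(1), it suffices to bound the entries of each of these two matrices by $\varepsilon/2$, outside the permitted number of pairs.

\emph{Step 1: diffuse factors.} Call $h$ \emph{diffuse} if its entries have modulus at most $\Lambda^{-3}$, its rows have squared norm at most $\Lambda^7$, and at most $\Lambda^{10}\Theta$ rows have squared norm at least $\Lambda^{-5}$. The matrices $V^\flat$ and $(V^2)^\flat$ are diffuse, by Lemma \ref{lem:cube}(2) and
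\begin{equation}\label{fewrows}
\sum_i\|Ve_i\|^4\leq\sum_i\|V^2e_i\|^2\leq\Theta .
\end{equation}
With probability $1-o(1)$, the matrices $Z_1$ and $H$ are diffuse as well. Indeed, \eqref{bernstein} bounds the norms of the rows of $Z_1$, $V_1$ and $Z_1V$ by $C\Lambda^{3/2}$, and then those of $V_1Z_2$ by $C\Lambda^3$. Applied to single entries, it bounds those of $Z_1$ and $H$ by $C\Lambda^{5/2}\tau\leq\Lambda^{-3}$. Finally, $\E\|Z_1\|_F^2$ and $\E\|Z_1V\|_F^2$ are at most $2\Lambda\Theta$, while $\E\|V_1Z_2\|_F^2\leq(1+2\Lambda)2\Lambda\Theta$. So $\|Z_1\|_F^2$ and $\|H\|_F^2$ are at most $\Lambda^5\Theta$ with probability $1-o(1)$.

\emph{Step 2: the matrix $\Delta^\flat$.} Each of its six terms, or the adjoint of that term, has the form $hZg$. Here $Z$ is some $Z_r$ or $Z_r^*$, the matrix $h$ is diffuse and independent of $Z$, and $g$ is deterministic with rows and columns of norm at most $1$. By \eqref{bernstein},
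\[
|(hZg)_{ij}|\leq C\Lambda^2\varepsilon\sqrt{v_{ij}},\qquad v_{ij}=\sum_b|g_{bj}|^2\sum_{a\in N(b)}|h_{ia}|^2 .
\]
Let $J_i$ be the set of $b$ for which the inner sum is at least $\Lambda^{-5}$. It is empty for all but $\Lambda^{10}\Theta$ indices $i$, and $|J_i|\leq C\Lambda^{12t}$ by Lemma \ref{lem:KST}. Since
\[
v_{ij}\leq\Lambda^{-5}+\Lambda^7\sum_{b\in J_i}|g_{bj}|^2,
\]
at most $\Lambda^{12}|J_i|$ indices $j$ have $v_{ij}>2\Lambda^{-5}$. Hence $|\Delta^\flat_{ij}|\leq C\Lambda^{-1/2}\varepsilon\leq\varepsilon/2$ outside a set of at most $C\Lambda^{12t+22}\Theta$ pairs.

\emph{Step 3: the matrix $\Delta^\sharp$.} Let $\mathcal Q$ be the family of the nonempty supports of the rows of $V^\sharp$ and $(V^2)^\sharp$. These are also the supports of their columns. Each $Q\in\mathcal Q$ has at most $\Lambda^6$ elements, and $|\mathcal Q|\leq2\Lambda^{12}\Theta$ by \eqref{fewrows}. Discard the pairs $(i,j)$ and $(j,i)$ whenever $j\in Q\in\mathcal Q$ and $i$ has at least $t$ neighbours in $Q$. For each $Q$ there are at most $t|Q|^t$ such vertices $i$, so at most $C\Lambda^{6t+18}\Theta$ pairs are discarded. Let $\Gamma'$ be the set of remaining ordered pairs $(i,j)$ with $ij\in\Gamma$.

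Each term of $\Delta^\sharp$ is $hZ_rg$ with $h,g\in\{I,V^\sharp,(V^2)^\sharp\}$. For fixed $a$ and $b$, the pairs $(i,j)\in\Gamma'$ with $h_{ia}g_{bj}\neq0$ form a bipartite graph whose degrees are less than $t$. By the Cauchy--Schwarz inequality, $\sum_{(i,j)\in\Gamma'}|h_{ia}||g_{bj}|\leq t$. Together with \eqref{l1noise}, this gives
\[
\sum_{(i,j)\in\Gamma'}|\Delta^\sharp_{ij}|\leq90\,t\varepsilon m .
\]
So $|\Delta^\sharp_{ij}|>\varepsilon/2$ for at most $180\,tm$ pairs in $\Gamma'$.

All the events used hold simultaneously with positive probability. Since $12t+22\leq46d$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:sparse}
For every integer $d\geq1$ and every $p\in(0,1)$ there is a constant $C(d,p)$ with the following property. If $\Gamma$ is a locally $d$-sparse graph on $[n]$, then $\kappa(\Gamma_p)\leq C(d,p)$ with probability at least $1-2n^{-2}$.
\end{theorem}

\begin{proof}
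Since $\kappa\leq\sqrt n$, we may assume that $n$ is large. Put $q=1-p$, and allow the constants $C$ to depend on $d$ and $p$. To each code and each $\varepsilon\in2^{\Z}\cap[1/n,1]$ associate the set of edges
\[
\calC=\{ij\in\Gamma:\ i<j,\ (\Lambda\varepsilon)^3|(U_1U_2U_3)_{ij}|>2\varepsilon\}.
\]
It is empty for the code of length $0$, and the codes of length $\lambda\geq1$ give at most $n^{4\lambda}$ sets. If $|\calC|\geq48\lambda\Lambda/q$, then $|\calC\setminus\Gamma_p|<q|\calC|/2$ has probability at most $\exp(-q|\calC|/8)\leq n^{-6\lambda}$. Hence, with probability at least $1-2n^{-2}$, all these sets satisfy
\begin{equation}\label{container}
q|\calC|\leq48\lambda\Lambda+2|\calC\setminus\Gamma_p| .
\end{equation}
Assume this. By Theorem \ref{thm:criterion}, it suffices to bound $\kappa_0(\Gamma_p)$.

Let $F\in\calW_{\Gamma_p}^\circ$ with $\|F\|_\row=1$, so that $\Theta=\tr|F|^{4/3}\geq1$. Put $P=\Lambda^{50d}$, and let $\varepsilon_0$ be the largest power of two not exceeding $P^{-1/2}$. For $\varepsilon\in2^{\Z}\cap[1/n,\varepsilon_0]$, take the code given by Lemma \ref{lem:code} and its set $\calC$. Since $F$ vanishes outside $\Gamma_p$, inequality \eqref{codeapprox} fails at every edge of $\calC\setminus\Gamma_p$. So \eqref{container} gives $|\calC|\leq C(m_\varepsilon+P\Theta)$. If $i<j$ and $|F_{ij}|>4\varepsilon$, then either $ij\in\calC$ or \eqref{codeapprox} fails. Therefore
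\[
\#\{(i,j):|F_{ij}|>4\varepsilon\}\leq C(m_\varepsilon+P\Theta).
\]
Multiply by $64\varepsilon^2$ and sum over $\varepsilon$, using Lemma \ref{lem:cube}(4). The entries of modulus at most $8/n$ contribute at most $64$ to $\|F\|_F^2$, so
\begin{equation}\label{smallentries}
\sum_{|F_{ij}|\leq4\varepsilon_0}|F_{ij}|^2\leq C\Theta .
\end{equation}

Let $F'$ consist of the remaining entries of $F$. The graph of its nonzero entries has maximum degree at most $P/4$. A ball of radius $2$ in this graph has at most $P^2=\Lambda^{100d}$ vertices, so it induces a $d$-degenerate subgraph. Applying Proposition \ref{prop:basic}(3) to the compression of $F'$ to the ball centered at $i$, we get $\|(F')^2e_i\|\leq2\sqrt d\,\|F'e_i\|$. Thus $\tr(F')^4\leq4d\|F'\|_F^2$, and
\[
\|F'\|_F^2=\tr(FF')\leq\Theta^{3/4}\big(4d\|F'\|_F^2\big)^{1/4}.
\]
Hence $\|F'\|_F^2\leq C\Theta$. By \eqref{smallentries} and H\"older's inequality,
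\[
\|F\|_F^2\leq C\Theta\leq C\|F\|_1^{2/3}\|F\|_F^{2/3}.
\]
This gives $\|F\|_F^2\leq C\|F\|_1$, as required.
\end{proof}

\section{Examples and applications}\label{sec:examples}

\begin{example}
Apply Theorem \ref{thm:random} to $G(n,\frac12)$ and to its complement. It shows that $K_n$ is the union of two patterns with $\kappa\leq C\sqrt{\log n}$. This order is optimal: by Ramsey's theorem, one of the two parts always contains a clique with at least $c\log n$ vertices, for an absolute constant $c>0$.
\end{example}

\begin{example}
Let $u_1,\dots,u_n$ be unit vectors such that $u_i\perp u_j$ for all non-edges $ij$ of $G=G(n,p)$. Taking $R'=I$ in Theorem \ref{thm:random}(1), we see that with high probability all such families satisfy
\[
\sum_{i,j}|\langle u_i,u_j\rangle|^2\leq Cn\,\omega(G).
\]
In particular they span a space of dimension at least $n/(C\omega(G))$. For fixed $p\in(0,1)$, this last consequence also follows from \cite{ABGMM}.
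\end{example}

\subsection{Adjacency matrices and unions of patterns}

Let $A(H)$ be the adjacency matrix of a graph $H$, and let $\Delta(H)$ be its maximum degree. By Theorem \ref{thm:random} and Proposition \ref{prop:basic}(2), with high probability every subgraph $H$ of $G(n,\frac12)$ satisfies
\[
\sqrt{\Delta(H)}\leq\dist(A(H),\calW_H)\leq C\sqrt{\Delta(H)\log n}.
\]
We now show that the adjacency matrix of a locally sparse graph can behave very differently. We use the following case of a theorem of Frankl and R\"odl \cite[Theorem 1.4]{FR}. There is $c>0$ such that, if $4$ divides $r$ and two families $\mathcal A,\mathcal B$ of subsets of $[r]$ satisfy $|a\cap b|\neq r/4$ for all $a\in\mathcal A$ and $b\in\mathcal B$, then $|\mathcal A||\mathcal B|\leq(4-c)^r$.

\begin{proposition}\label{prop:host}
For every $\epsilon\in(0,\frac12)$ there is $d$ such that, for all sufficiently large $n$, some locally $d$-sparse graph $\Gamma$ on $[n]$ satisfies $\dist(A(\Gamma),\calW_\Gamma)\geq n^{1-\epsilon}$.
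\end{proposition}

\begin{proof}
Let $r$ be a multiple of $4$, and let $\Sigma$ be the set of vectors in $\{\pm r^{-1/2}\}^r$ whose coordinates add up to zero. Then $|\Sigma|\geq2^r/(r+1)$. Two of these vectors are orthogonal exactly when they share $r/4$ positive coordinates. So if no vector of $\mathcal A\subseteq\Sigma$ is orthogonal to a vector of $\mathcal B\subseteq\Sigma$, then
\[
|\mathcal A||\mathcal B|\leq\beta|\Sigma|^2,\qquad\beta=(r+1)^2(1-c/4)^r .
\]
Fix $r$ so large that $2\beta\leq r^{-10/\epsilon}$. Put $s=2|\Sigma|$ and $m=\lceil5\log n/\log(1/(2\beta))\rceil$. Let $u_1,\dots,u_n$ be independent, each being the tensor product of $m$ independent uniform elements of $\Sigma$. They are unit vectors in dimension $r^m\leq rn^{\epsilon/2}$. Let $\Gamma$ consist of the pairs $i\neq j$ with $\langle u_i,u_j\rangle\neq0$.

The matrix $R=(\langle u_i,u_j\rangle^2)$ is a correlation matrix. The sum of its entries is the squared Frobenius norm of the Gram matrix of the $u_i$, and so it is at least $n^2/r^m$. We have $R-I\in\calW_\Gamma^\circ$ and $\|R-I\|_1\leq2n$. By \eqref{duality}, for large $n$,
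\[
\dist(A(\Gamma),\calW_\Gamma)\geq\tfrac12(n/r^m-1)\geq n^{1-\epsilon}.
\]

It remains to prove local sparsity with positive probability. Let $x_1,\dots,x_s,y_1,\dots,y_s$ be independent and uniform in $\Sigma$. Summing over the possible sets $\mathcal A=\{x_a\}$ and $\mathcal B=\{y_b\}$, we see that all $\langle x_a,y_b\rangle$ are nonzero with probability at most $4^{|\Sigma|}\beta^s=(2\beta)^s$. For $T\subseteq[n]$ with $|T|=s$, let $\mu_T$ be the probability, conditional on $(u_i)_{i\in T}$, that a new independent tensor product is orthogonal to none of these vectors. Then $\E\mu_T^s\leq(2\beta)^{sm}\leq n^{-5s}$. By Markov's inequality and a union bound, with probability at least $1-n^{-s}$ we have $\mu_T\leq n^{-3}$ for all $T$.

Fix disjoint sets $S,J$ with $1\leq|S|=k\leq n^{1/s}$ and $|J|=2k$. Consider the event that $\mu_T\leq n^{-3}$ for all $T\subseteq S$ of size $s$, and that every vertex of $J$ has at least $s$ neighbours in $S$. Conditioning on $(u_i)_{i\in S}$ shows that its probability is at most $(k^sn^{-3})^{2k}\leq n^{-4k}$. There are at most $n^{3k}$ choices of $S$ and $J$. So, with probability $1-o(1)$,
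\begin{equation}\label{expansion}
\#\{j\notin S:\ j\text{ has at least }s\text{ neighbours in }S\}\leq2|S|\qquad\text{whenever }|S|\leq n^{1/s}.
\end{equation}

Put $d=100s$, and suppose that a subgraph with $v\leq n^{1/s}$ vertices has minimum degree greater than $d$. Place each of its vertices in $S$ independently with probability $\frac1{10}$. The left side of \eqref{expansion} then has expectation at least $\frac9{10}\cdot\frac12v$, and the right side has expectation $\frac15v$. This contradicts \eqref{expansion}. Since $(\log n)^{100d}\leq n^{1/s}$ for large $n$, the graph $\Gamma$ is locally $d$-sparse.
\end{proof}

\begin{theorem}\label{thm:union}
For every $\epsilon\in(0,\frac12)$ there is a constant $C_\epsilon$ such that, for all sufficiently large $n$, there are edge-disjoint graphs $G_1,G_2$ on $[n]$ with the following properties.
\begin{enumerate}
\item $\kappa(G_1)\leq C_\epsilon$ and $\kappa(G_2)\leq C_\epsilon$.
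\item Every completion of $A(G_1\cup G_2)$ has norm at least $n^{1-\epsilon}$. In particular, $\kappa(G_1\cup G_2)\geq n^{1/2-\epsilon}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\Gamma$ from Proposition \ref{prop:host}, and put $G_1=\Gamma_{1/2}$ and $G_2=\Gamma\setminus G_1$. Both graphs have the distribution of $\Gamma_{1/2}$, so by Theorem \ref{thm:sparse} property (1) holds with probability at least $1-4n^{-2}$. Property (2) follows from the choice of $\Gamma$ and from $\|A(\Gamma)\|_\row\leq\sqrt n$.
\end{proof}

\begin{remark}
The dependence of $C_\epsilon$ on $\epsilon$ cannot be removed. The adjacency matrix of $K_{t,t}$ shows that $\kappa_0(K_{t,t})\geq\sqrt t$. So if $\kappa(G_1)$ and $\kappa(G_2)$ are less than $\sqrt t$, neither graph contains $K_{t,t}$. By \cite{KST}, any $k$ vertices then span $O_t(k^{2-1/t})$ edges of $G_1\cup G_2$. Proposition \ref{prop:basic}(3) gives $\kappa(G_1\cup G_2)=O_t(n^{1/2-1/(2t)})$.
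\end{remark}

\subsection{Lacunary matrices}

For a graph $G$ on $\N$, let $\kappa(G)$ be the supremum of the constants of its finite subgraphs. If it is finite, then by weak operator compactness every Hermitian matrix supported on $G$ whose rows are uniformly bounded in $\ell^2$ can be completed to a bounded operator. For $2<p<\infty$, the pattern of $G$ is a \emph{$\sigma(p)$ set} \cite{harcharras,HNO} if there is a constant $C$ such that
\[
\tr|A|^p\leq C\sum_i\big(\|Ae_i\|^p+\|A^*e_i\|^p\big)
\]
for every matrix $A$ supported on finitely many edges of $G$.

\begin{corollary}\label{cor:infinite}
There are graphs $G_1,G_2$ on $\N$ with $\kappa(G_1),\kappa(G_2)<\infty$ and $\kappa(G_1\cup G_2)=\infty$. At least one of the two is not a $\sigma(p)$ set for any $p>2$.
\end{corollary}

\begin{proof}
Take the graphs of Theorem \ref{thm:union} with $\epsilon=\frac14$, for all large $n$, and place them on disjoint blocks of $\N$. Block diagonal completions show that the two resulting graphs have finite constants, while the constant of their union is infinite.

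Suppose that $G_j$ is a $\sigma(p_j)$ set with $p_j>2$, for $j=1,2$. Let $F$ be Hermitian and supported on finitely many edges of $G_1\cup G_2$, with $\|F\|_\row\leq1$. Write $F=F_1+F_2$, where $F_j=P_{G_j}F$. Then $\tr|F_j|^{p_j}\leq C\|F\|_F^2$. Splitting the spectrum of $F_j$ at $\pm\tau$, we obtain
\[
F_j=B_j+R_j,\qquad\|B_j\|\leq\tau,\qquad\|R_j\|_F^2\leq C\tau^{2-p_j}\|F\|_F^2 .
\]
For a sufficiently large $\tau$, independent of $F$, it follows that
\[
\|F\|_F^2=\tr\big(F(B_1+B_2+R_1+R_2)\big)\leq2\tau\|F\|_1+\tfrac12\|F\|_F^2 .
\]
So $\kappa_0$ is bounded on the finite subgraphs of $G_1\cup G_2$. By Theorem \ref{thm:criterion}, $\kappa(G_1\cup G_2)$ is finite, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABGMM} N. Alon, I. Balla, L. Gishboliner, A. Mond and F. Mousset, \emph{The minrank of random graphs over arbitrary fields}, Israel J. Math. 235 (2020), 63--77.

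\bibitem{AS} N. Alon and M. Szegedy, \emph{Large sets of nearly orthogonal vectors}, Graphs Combin. 15 (1999), 1--4.

\bibitem{alrv} E. Andruchow, G. Larotonda, L. Recht and A. Varela, \emph{A characterization of minimal Hermitian matrices}, Linear Algebra Appl. 436 (2012), 2366--2374.

\bibitem{arveson} W. Arveson, \emph{Interpolation problems in nest algebras}, J. Funct. Anal. 20 (1975), 208--233.

\bibitem{balla} I. Balla, \emph{Orthonormal representations, vector chromatic number, and extension complexity}, Bull. Lond. Math. Soc. 56 (2024).

\bibitem{BV} T. Bottazzi and A. Varela, \emph{Characterizations of minimal Hermitian completions via moments and subdifferentials}, arXiv:2611.10323 (2026).

\bibitem{bourgain} J. Bourgain, \emph{Bounded orthogonal systems and the $\Lambda(p)$-set problem}, Acta Math. 162 (1989), 227--245.

\bibitem{BIK} W. Burstein, A. Iosevich and B. Krause, \emph{Bourgain's $\Lambda(p)$ selection theorem: a greedy proof with polynomial failure bounds}, arXiv:2609.12566 (2026).

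\bibitem{christiano} P. Christiano, \emph{Online local learning via semidefinite programming}, Proc. 46th ACM Symposium on Theory of Computing, 2014.

\bibitem{FS} R. Foygel and N. Srebro, \emph{Concentration-based guarantees for low-rank matrix reconstruction}, Proc. 24th Conference on Learning Theory, 2011.

\bibitem{FR} P. Frankl and V. R\"odl, \emph{Forbidden intersections}, Trans. Amer. Math. Soc. 300 (1987), 259--286.

\bibitem{HM} U. Haagerup and M. Musat, \emph{On the best constants in noncommutative Khintchine-type inequalities}, J. Funct. Anal. 250 (2007), 588--624.

\bibitem{harcharras} A. Harcharras, \emph{Fourier analysis, Schur multipliers on $S^p$ and non-commutative $\Lambda(p)$-sets}, Studia Math. 137 (1999), 203--260.

\bibitem{HNO} A. Harcharras, S. Neuwirth and K. Oleszkiewicz, \emph{Lacunary matrices}, Indiana Univ. Math. J. 50 (2001), 1675--1689.

\bibitem{HR} I. Haviv and O. Regev, \emph{The restricted isometry property of subsampled Fourier matrices}, Proc. 27th ACM--SIAM Symposium on Discrete Algorithms, 2016.

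\bibitem{KST} T. K\H{o}v\'ari, V. T. S\'os and P. Tur\'an, \emph{On a problem of K. Zarankiewicz}, Colloq. Math. 3 (1954), 50--57.

\bibitem{LPP} F. Lust-Piquard and G. Pisier, \emph{Non commutative Khintchine and Paley inequalities}, Ark. Mat. 29 (1991), 241--260.

\bibitem{NR} S. Neuwirth and \'E. Ricard, \emph{Transfer of Fourier multipliers into Schur multipliers and sumsets in a discrete group}, Canad. J. Math. 63 (2011), 1161--1187.

\bibitem{parrott} S. Parrott, \emph{On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem}, J. Funct. Anal. 30 (1978), 311--328.

\bibitem{pinelis} I. Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces}, Ann. Probab. 22 (1994), 1679--1706.

\bibitem{pisier} G. Pisier, \emph{Remarks on the non-commutative Khintchine inequalities for $0<p<2$}, J. Funct. Anal. 256 (2009), 4128--4161.

\bibitem{rudin} W. Rudin, \emph{Trigonometric series with gaps}, J. Math. Mech. 9 (1960), 203--227.

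\bibitem{talagrand} M. Talagrand, \emph{Selecting a proportion of characters}, Israel J. Math. 108 (1998), 173--191.

\end{thebibliography}

\end{document}
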